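# Following Any One-way Trading Policy with Few Transactions: The Exact Worst-case Loss and a Sharp Cube-root Law for Small Fixed Costs

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper determines how much revenue is lost when a frictionless one-way trading policy must be followed with few transactions. One unit is sold over $T$ periods, prices move arbitrarily within a known range normalized to $[0,1]$, and the trader is deterministic. We show that every online policy can be converted into one with at most $N\le T$ transactions whose revenue, on every price path, is lower by at most
$$\binom{T-1}{N}\Big(\frac NT\Big)^{N}\Big(1-\frac NT\Big)^{T-N}.$$
This bound is the best possible for all $N$ and $T$. If each transaction instead costs $c$, the worst-case loss including fees is exactly $cT$ when $c\le T^{-3/2}/4$. It is $(1+o(1))(9c/\pi^2)^{1/3}$ when $c\to0$ and $Tc^{2/3}\to\infty$, and in this regime prepaying for trading opportunities multiplies the loss by a factor tending to $(3\pi/8)^{1/3}$. The upper bounds also limit the increase in minimax regret on every set of price paths within the range. For long horizons their orders, $N^{-1/2}$ and $c^{1/3}$, are attained on a simple polytope, whereas knowledge of the range alone gives $O(1/N)$ and $O(\sqrt c)$.

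*Keywords:* Robust optimization; One-way trading; Fixed cost; Limited opportunities; Minimax regret

## 1. Introduction

A one-way trader has to sell a given quantity before a deadline, at prices revealed one at a time. Robust policies protect him by spreading the sale over many prices. Such policies have been designed for price ranges, daily price limits, unreliable forecasts and other kinds of information. Most of them may trade in every period, which is expensive when each transaction carries a fixed cost.

Wang et al. (2023) study fixed costs when only the price range is known and performance is measured by the worst-case regret, also called the competitive difference (CD). They bound the minimal CD from above by letting the trader prepay for a limited number of opportunities, and they evaluate this heuristic numerically. Their upper bound relies on a formula specific to the price range model. They propose holding costs and interrelated prices as further settings to study.

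This paper asks a question common to all such settings. Given an arbitrary frictionless policy, called the *reference*, how closely can a deterministic trader match its revenue on every price path if transactions are limited or costly? A guarantee that holds path by path transfers the regret, the competitive ratio and the average performance of the reference all at once. With prices normalized to $[0,1]$, we obtain three results.

(i) **Limited opportunities.** We find the exact worst-case loss for every horizon $T$ and every number $N$ of transactions, together with an explicit policy that guarantees it (Theorem 1). The hardest reference sells the same volume in each period. As $T\to\infty$, the loss tends to $N^Ne^{-N}/N!$. For positive price bounds we also find the exact fraction of the reference's revenue that can be guaranteed (Corollary 1).

(ii) **Fixed costs.** For a fee $c\le1$, the worst-case loss has order $\min\{cT,c^{1/3}\}$ (Theorem 3). When $c\to0$ and $Tc^{2/3}\to\infty$, it is asymptotic to $(9c/\pi^2)^{1/3}$, and the best prepaid policy loses about $5.6\%$ more (Theorem 4).

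(iii) **Minimax regret.** On every set of price paths, these losses bound the increase in the minimal CD. For long horizons their orders cannot be improved. They are attained when the trader knows that the highest price exceeds the average price by at most $1/6$ (Theorem 5). Thus the $O(\sqrt c)$ effect of fixed costs in the price range model does not extend even to polyhedral information.

Section 2 reviews related work and Section 3 formulates the problem. Section 4 introduces two potential functions, which Section 5 uses to obtain matching upper and lower bounds. Section 6 concludes. Proofs are in the appendices.

## 2. Literature Review

El-Yaniv et al. (2001) solve frictionless one-way trading within a price range under the competitive ratio, and Wang et al. (2016) solve it under the CD. Related models allow bounded daily returns (Chen et al. (2001)), time-varying bounds (Damaschke et al. (2009)) or predictions (Sun et al. (2021)). Kakade et al. (2004) use the volume-weighted average price as the benchmark.

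Trading frictions have mostly been treated one model at a time. Lorenz et al. (2009) and Zhang et al. (2011) study the sale of $k$ indivisible units. Fung (2017) limits the number of transactions in two-way trading, and Lechowicz et al. (2023) charge for changes in the trading rate. Closest to this paper are Wang and Lan (2019) and Wang et al. (2023). As recorded in Lemma 9 of the latter, the minimal CD on $[0,1]^T$ with $N$ opportunities is $(N/(N+1))^N$ for $N<T$, and $(1-1/T)^T$ for $N=T$.

Similar questions arise outside trading. Cosson and Massoulié (2024) discretize an arbitrary fractional algorithm for metrical task systems and note an application to fixed costs. Altschuler and Talwar (2018) relate switching costs to switching budgets in online learning, up to logarithmic factors. Chen et al. (2020) obtain regret of order $T/\sqrt K$ for online convex optimization with $K$ switches. The adversary in our Theorem 3 adapts their one-dimensional construction.

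Several classical tools are used below. The policies for limited opportunities derandomize a sampling scheme by conditional expectations (Raghavan (1988)), and binomial potentials in online games go back to Cover (1965). The closed form in Theorem 1 is de Moivre's mean deviation formula (see Diaconis and Zabell (1991)). The same quantity governs the correlation gap in Bayesian mechanism design (Yan (2011)), and its asymptotic constant $1/\sqrt{2\pi}$ appears in the maximal variation of a bounded martingale (Mertens and Zamir (1977)). Our potential for fixed costs is a twice-integrated Barenblatt solution of the fast diffusion equation (see Vázquez (2006)). Related equations arise in the martingale control problems of Backhoff-Veraguas and Zhang (2024). To our knowledge, the trading games defined next have not been solved before.

## 3. Problem Description and The Model

### 3.1. Problem Description

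One divisible unit is sold over periods $t=1,\dots,T$. The price $p_t\in[m,M]$ is revealed at the start of period $t$. A *policy* $\mathcal A$ consists of functions $k_t(p_1,\dots,p_t)\ge0$ with $\sum_tk_t=1$ on every path. Its revenue and number of transactions are
$$R(\mathcal A,\mathbf p)=\sum_tp_tk_t,\qquad \nu(\mathcal A,\mathbf p)=\sum_t1_{\{k_t>0\}}.$$
If only $\sum_tk_t\le1$ is required, we speak of a *partial policy*. Partial policies are used only in lower bounds.

The reference $\mathcal X$ is any policy. Its volumes are denoted by $x_t$, and it pays no fees. The *uniform reference* $\mathcal U$ has $x_t=1/T$, so its revenue is the average price.

Our upper bounds hold for arbitrary sequences $(p_t,x_t)$ with $x_t\ge0$ and $\sum_tx_t=1$, provided that $x_t$ is observed before $k_t$ is chosen. The reference may therefore use any side information. A randomized reference is handled by following its expected volumes.

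As in Wang et al. (2023), the trader is deterministic. This matters, since against a fixed price path a single randomized transaction can match any reference in expectation (El-Yaniv et al. (2001)).

### 3.2. The Model

For $\beta>0$, call $\beta R(\mathcal X,\mathbf p)-R(\mathcal A,\mathbf p)$ the *shortfall*. The main case is $\beta=1$, and other values yield multiplicative guarantees. If $p_t=m+(M-m)p_t'$, then
$$\beta\sum_tp_tx_t-\sum_tp_tk_t=m(\beta-1)+(M-m)\sum_tp'_t(\beta x_t-k_t).\tag{1}$$
Except in Corollary 1, we therefore take $[m,M]=[0,1]$ and measure the fee $c$ in units of $M-m$.

The worst-case losses with limited opportunities (LO), fixed costs (FC) and prepaid opportunities (PO) are
$$L^{LO}(T,N,\beta)=\sup_{\mathcal X}\ \inf_{\mathcal A:\,\nu\le N}\ \sup_{\mathbf p}\ [\beta R(\mathcal X,\mathbf p)-R(\mathcal A,\mathbf p)],$$
$$L^{FC}(T,c)=\sup_{\mathcal X}\ \inf_{\mathcal A}\ \sup_{\mathbf p}\ [R(\mathcal X,\mathbf p)-R(\mathcal A,\mathbf p)+c\,\nu(\mathcal A,\mathbf p)],$$
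$$L^{PO}(T,c)=\sup_{\mathcal X}\ \min_{1\le N\le T}\ \inf_{\mathcal A:\,\nu\le N}\ \sup_{\mathbf p}\ [R(\mathcal X,\mathbf p)-R(\mathcal A,\mathbf p)+cN].$$
Here $\mathbf p$ ranges over $[0,1]^T$, and $\nu\le N$ must hold on every path. We call the player who chooses the prices the *adversary*.

For a nonempty set $\Omega\subseteq[0,1]^T$ of possible paths, the minimal frictionless CD is
$$D^0(\Omega)=\inf_{\mathcal A}\sup_{\mathbf p\in\Omega}\,[\max_tp_t-R(\mathcal A,\mathbf p)].$$
Restricting to $\nu\le N$ defines $D^{LO}(\Omega,N)$. Adding $c(\nu(\mathcal A,\mathbf p)-1)$ inside the brackets defines $D^{FC}(\Omega,c)$, where the offline trader pays one fee. The problem of Wang et al. (2023) is the case $\Omega=[0,1]^T$.

*Table 1: Notation for the state of the game*

| Symbol | Description |
|---|---|
| $h$ | Periods remaining, including the current one |
| $n$ | Transactions remaining |
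| $q$ | Volume the trader still holds |
| $s$ | Volume the reference still holds, multiplied by $\beta$ |
| $B(h,\rho)$ | Binomial variable with $h$ trials and success probability $\min\{\rho,1\}$ |
| $\Pi(\lambda)$ | Poisson variable with mean $\lambda$ |

## 4. Preliminary Analysis

The following comparison will identify the hardest reference.

**Lemma 1.** (Hoeffding (1956)) *If $S$ is a sum of $h$ independent Bernoulli variables with $\mathbb ES=h\rho$, then $\mathbb E\varphi(S)\le\mathbb E\varphi(B(h,\rho))$ for every convex function $\varphi$.*

For limited opportunities, we use the potential
$$V_{h,n}(q,s)=\begin{cases}s&\text{if } n=0\text{ or }q=0,\\[2pt] \dfrac qn\,\mathbb E\Big(B\big(h,\tfrac{ns}{hq}\big)-n\Big)^+&\text{if }1\le n<h,\ q>0,\ ns\le hq,\\[6pt] (s-q)^+&\text{otherwise.}\end{cases}\tag{2}$$

**Lemma 2.** *(i) $(s-q)^+\le V_{h,n}(q,s)\le s$.*

*(ii) Let $\kappa>0$, $h\ge1$, $0\le n\le h$ and $\rho=s/(h\kappa)$. Then $V_{h,n}(n\kappa,s)$ equals $\kappa\,\mathbb E(B(h,\rho)-n)^+$ if $\rho\le1$, and $s-n\kappa$ if $\rho\ge1$.*

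*(iii) Let $1\le n<h$. Then $V_{h,n}$ is convex. For $q>0$ it is continuously differentiable and, with $\rho=ns/(hq)$,*
$$\partial_sV_{h,n}=\mathbb P(B(h-1,\rho)\ge n),\qquad \partial_qV_{h,n}=-\mathbb P(B(h,\rho)\ge n+1).\tag{3}$$
*Moreover, $V_{h,n}(q-u,s-u)\le V_{h,n}(q,s)$ for $0\le u\le\min\{q,s\}$.*

For fixed costs, let
$$f(z)=\frac z2+\frac{1+z\arctan z}{\pi}.$$
Fix $\delta\in(0,1)$, put $r=c^{1/3}$, and define for $y\in\mathbb R$ and $\tau,q,s\in[0,1]$
$$a(\tau)=(9\pi)^{1/3}(\tau+\delta)^{2/3},\qquad\Phi(y,\tau)=a(\tau)f\Big(\frac y{a(\tau)}\Big),\qquad W(q,s)=r\,\Phi\Big(\frac{s-q}r,q\Big).\tag{4}$$
The parameter $\delta$ removes a singularity at $q=0$ and will eventually tend to zero.

The quantity $z=(s-q)/(r\,a(q))$ measures how far the trader is ahead of the reference. It determines a reservation price and a lot size:
$$\theta(q,s)=\partial_sW(q,s)=\frac12+\frac1\pi\Big(\arctan z+\frac z{1+z^2}\Big)\in(0,1),\tag{5}$$
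$$k^*(q,s)=\min\Big\{q,\ \ r^2\big(3\pi^2(q+\delta)\big)^{1/3}(1+z^2),\ \ r^2/\delta\Big\}.\tag{6}$$
Selling $k$ at the reservation price changes the sum of shortfall, fees and potential by
$$E(q,s,k)=W(q-k,s)-W(q,s)-k\,\theta(q,s)+c.$$
The next lemma shows that the lot $k^*$ nearly breaks even and that no lot does much better.

**Lemma 3.** *For each $\delta\in(0,1)$ there is $c_\delta>0$ such that the following hold for $0<c\le c_\delta$ and all $q,s\in[0,1]$.*

*(i) $W(q,s)\ge(s-q)^+$. If $q=0$ or $s=0$, then $W(q,s)\le s+r\,a(\delta)/\pi$.*

*(ii) If $q>0$ and $k=k^*(q,s)$, then $E(q,s,k)\le2\delta rk+c\,1_{\{k=q\}}$.*

*(iii) $E(q,s,k)\ge-\delta rk$ for every $k\in(0,q]$.*

## 5. The Upper and Lower Bounds

### 5.1. Limited opportunities

**Policy LO.** Start from $(h,n,q,s)=(T,N,1,\beta)$. In period $t$, write $p=p_t$ and $x=\beta x_t$. If $q=0$, do nothing. Otherwise apply the first rule whose condition holds.

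1. If $h=1$, sell $q$.
2. If $n\ge h$ or $x>q/n$, sell $\min\{x,q\}$.
3. In all other cases, sell $q/n$ if
$$p\ \ge\ \mathbb P\Big(B\Big(h-1,\frac{n(s-x)}{(h-1)q}\Big)\ge n\Big),\tag{7}$$
and sell nothing otherwise.

**Theorem 1.** *For all $1\le N\le T$ and $\beta>0$,*
$$L^{LO}(T,N,\beta)=V_{T,N}(1,\beta).$$
*Policy LO keeps the shortfall at or below this value for every reference and every price path. Against the uniform reference, no partial policy with at most $N$ transactions guarantees a smaller shortfall. In particular,*
$$L^{LO}(T,N,1)=\varepsilon(T,N):=\binom{T-1}{N}\Big(\frac NT\Big)^N\Big(1-\frac NT\Big)^{T-N}.\tag{8}$$

The lower bound allows lot sizes to depend on the entire history. Table 2 gives some values.

*Table 2: The worst-case loss $\varepsilon(T,N)$ as a fraction of the price range*

| | $N=1$ | $N=2$ | $N=5$ | $N=10$ |
|---|---|---|---|---|
| $T=10$ | 0.349 | 0.242 | 0.123 | 0 |
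| $T=20$ | 0.358 | 0.257 | 0.152 | 0.088 |
| $T\to\infty$ | 0.368 | 0.271 | 0.175 | 0.125 |

The limiting value can be achieved with indivisible goods and without advance knowledge of the horizon.

**Theorem 2.** *For all $N\ge1$ and $\beta>0$, there is a rule that sells only multiples of $1/N$, uses $T$ only to sell any remainder in the last period, and has shortfall at most*
$$\frac1N\,\mathbb E(\Pi(N\beta)-N)^+=\lim_{T\to\infty}L^{LO}(T,N,\beta)$$
*for every reference and every price path. For $\beta=1$, this bound is $N^Ne^{-N}/N!\le(2\pi N)^{-1/2}$.*

**Corollary 1.** *Let prices lie in $[m,M]$ with $0<m<M$, and let $N\le T$. Let $\beta^*$ be the largest number such that, for every reference $\mathcal X$, some policy with at most $N$ transactions earns at least $\beta^*R(\mathcal X,\mathbf p)$ on every path. Then $\beta^*$ is the unique root of*
$$(M-m)\,V_{T,N}(1,\beta)=m(1-\beta),$$
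*and $\beta^*\ge1-\sqrt{2\ln(M/m)/N}$.*

Thus $\lceil 2\ln(M/m)/\eta^2\rceil$ transactions preserve a fraction $1-\eta$ of the revenue of any policy, however long the horizon. In particular, its competitive ratio on every subset of price paths grows by a factor of at most $1/(1-\eta)$.

### 5.2. Fixed costs

The uniform reference is the hardest one for every $N$. Theorem 1 therefore solves the prepaid problem:
$$L^{PO}(T,c)=\min_{1\le N\le T}\{cN+\varepsilon(T,N)\}.\tag{9}$$

**Theorem 3.** *If $c\le T^{-3/2}/4$, then $L^{FC}(T,c)=cT$. For all $T\ge1$ and $c>0$,*
$$\min\Big\{cT,\frac{c^{1/3}}6\Big\}\le L^{FC}(T,c)\le L^{PO}(T,c)\le\min\Big\{cT,\Big(\frac{27c}{8\pi}\Big)^{1/3}+c\Big\}.$$

For short horizons, then, copying the reference and paying every fee is optimal in the worst case. For long horizons, the trader benefits from letting the number of transactions depend on the path.

**Policy FC.** Start from $q=s=1$. In period $t$, let the bookkeeping variable $s$ decrease continuously by $x_t$. Whenever $q>0$ and $\theta(q,s)\le p_t$, pause, sell the lot $k^*(q,s)$ and update $q$. In the last period, also sell any remainder. All sales within one period form a single transaction.

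Every lot except the last is bounded below by a positive constant, so this procedure has finitely many steps. By (6), the trader uses small lots when he is level with the reference and larger ones when he is far ahead or behind.

**Theorem 4.** *As $c\to0$ and $Tc^{2/3}\to\infty$,*
$$L^{FC}(T,c)=(1+o(1))\Big(\frac{9c}{\pi^2}\Big)^{1/3},\qquad\frac{L^{PO}(T,c)}{L^{FC}(T,c)}\to\Big(\frac{3\pi}8\Big)^{1/3}\approx1.056.$$
*The lower bound on $L^{FC}$ holds against the uniform reference, even for partial policies. For $c\le c_\delta$, the shortfall plus fees of Policy FC is at most*
$$\Big[\Big(\frac9{\pi^2}\Big)^{1/3}(1+\delta)^{2/3}+2\delta\Big]c^{1/3}+c\tag{10}$$
*for every horizon, reference and price path.*

### 5.3. Minimax regret on an arbitrary set of price paths

When $\Omega=[0,1]^T$, the formulas recalled in Section 2 show that a limit of $N$ transactions raises the minimal CD by $O(1/N)$, uniformly in $T$. Prepaying for $\min\{T,\lceil c^{-1/2}\rceil\}$ opportunities then shows that a fee raises it by $O(\sqrt c)$.

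These rates fail for the polytope
$$\Omega^*=\Big\{\mathbf p\in[0,1]^T:\ \max_tp_t\le\frac1T\sum_tp_t+\frac16\Big\}.$$

**Theorem 5.** *(i) For every nonempty $\Omega\subseteq[0,1]^T$, $1\le N\le T$ and $c>0$,*
$$D^{LO}(\Omega,N)-D^0(\Omega)\le\varepsilon(T,N),\qquad D^{FC}(\Omega,c)-D^0(\Omega)\le L^{FC}(T,c)-c.$$

*(ii) Let $T$ be a multiple of $3$. Then $D^0(\Omega^*)=1/6$, and for $N\le T/3$,*
$$D^{LO}(\Omega^*,N)-D^0(\Omega^*)\ge\frac{\varepsilon(T/3,N)}{18}.$$
*As $c\to0$ and $Tc^{2/3}\to\infty$,*
$$D^{FC}(\Omega^*,c)-D^0(\Omega^*)\ge\Big(\frac{12^{1/3}}{18}-o(1)\Big)\Big(\frac{9c}{\pi^2}\Big)^{1/3}.$$

For long horizons, the largest possible increase in minimax regret therefore has order $N^{-1/2}$ under limited opportunities and $c^{1/3}$ under small fixed costs. The constants in the upper and lower bounds differ asymptotically by a factor of $18$ in the first case and less than $8$ in the second.

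## 6. Conclusions and Extensions

When prices are bounded, a deterministic one-way trader can design his policy without regard to fixed costs and convert it afterwards. We have found the exact worst-case loss of this conversion under limited opportunities, and its sharp asymptotic value for small fees and long horizons. The conversion needs no information about the price model beyond its overall range. It therefore applies to daily price limits, and to linear holding costs once these are subtracted from the prices. The additive results carry over to buying on replacing $p_t$ by $1-p_t$.

Two questions remain open. When $Tc^{2/3}$ tends to a constant larger than $4^{-2/3}$, we have determined $L^{FC}$ only up to a constant factor. Likewise, Theorem 5 gives the worst-case exponents for minimax regret, but not the best constants.

## Appendix A. Proof of Lemma 2.

Part (i) follows from Jensen's inequality and $(B-n)^+\le B$.

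For $1\le n<h$, part (ii) restates (2). For $n=0$, both expressions equal $s$. For $n=h$, they equal $(s-h\kappa)^+$ on their respective ranges.

For part (iii), let $g(\rho)=\mathbb E(B(h,\rho)-n)^+$ on $[0,1]$, and let $g(\rho)=h\rho-n$ for $\rho\ge1$. Then $g$ is continuously differentiable, and
$$g'(\rho)=h\,\mathbb P(B(h-1,\rho)\ge n)$$
is nondecreasing. So $g$ is convex, and its perspective $V_{h,n}(q,s)=(q/n)\,g(ns/(hq))$ is convex for $q>0$. By (i), $V_{h,n}$ is continuous at $q=0$, so convexity extends there.

Differentiation gives $\partial_sV_{h,n}=g'/h$ and $\partial_qV_{h,n}=(g-\rho g')/n$. For $\rho\le1$ and $B=B(h,\rho)$, we have $\rho g'(\rho)=\mathbb E[B\,1_{\{B\ge n+1\}}]$, so
$$g-\rho g'=-n\,\mathbb P(B\ge n+1).$$
For $\rho\ge1$, both sides equal $-n$. This proves (3).

Finally, $n+1$ successes in $h$ trials require at least $n$ successes in the first $h-1$. Hence $\partial_sV_{h,n}+\partial_qV_{h,n}\ge0$, which gives the last assertion. ∎

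## Appendix B. Proof of Lemma 3.

Direct calculation gives
$$f''(z)=\frac2{\pi(1+z^2)^2},\qquad f(z)-zf'(z)=\frac1{\pi(1+z^2)},\qquad f(z)-z^+=\frac{1-|z|\arctan(1/|z|)}\pi,$$
where the last expression is read as $1/\pi$ at $z=0$. Thus $f$ is convex, $0<f'<1$, $0\le f(z)-z^+\le1/\pi$, and $f(z)\to0$ as $z\to-\infty$.

Write $\dot a$ for the derivative of $a$, and note that $a\dot a^2=4\pi$. With $z=y/a(\tau)$,
$$\Phi_\tau=\frac{\dot a}{\pi(1+z^2)},\qquad\Phi_{yy}=\frac2{\pi a(1+z^2)^2},\qquad\text{so that}\qquad\Phi_\tau^2=2\Phi_{yy}.\tag{B.1}$$
Since $\delta>0$, both $\Phi_\tau$ and $\Phi_{yy}$ are positive, bounded and Lipschitz on $\mathbb R\times[0,1]$. All constants below depend only on $\delta$, and we assume $r\le1$.

*Part (i).* The bounds on $f$ give
$$0\le W(q,s)-(s-q)^+\le r\,a(q)/\pi.$$
This proves the first claim, and also the second when $q\le\delta$. If $s=0$ and $q>\delta$, then $W(q,0)\le r\,\Phi(-\delta/r,1)$, because $\Phi$ increases in both arguments. Since $\Phi(-\delta/r,1)\to0$ as $r\to0$, the claim holds for small $c$.

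*An expansion.* Put $y=(s-q)/r$ and $k=r^2\ell$. Then $rk=c\ell$ and
$$\frac Ec=1+\frac{\Phi(y+r\ell,q)-\Phi(y,q)-r\ell\,\Phi_y(y,q)}{r^2}-\frac{\Phi(y+r\ell,q)-\Phi(y+r\ell,q-r^2\ell)}{r^2}.\tag{B.2}$$
By the Lipschitz bounds, the first fraction is $\ell^2\Phi_{yy}(y,q)/2+O(r\ell^3)$. The second is $\ell\,\Phi_\tau(y,q)+O(r\ell^2)$. Completing the square with (B.1), we obtain
$$\Big|\frac Ec-\Big(1-\frac{\ell\,\Phi_\tau(y,q)}2\Big)^2\Big|\le C_1r(\ell^2+\ell^3).\tag{B.3}$$

*Part (ii).* The lot (6) corresponds to
$$\ell=\min\{q/r^2,\ 2/\Phi_\tau(y,q),\ 1/\delta\}.$$
Since $\ell\le1/\delta$, the right side of (B.3) is at most $\delta\ell$ for small $r$. The square in (B.3) is at most $1$, and it vanishes if $\ell=2/\Phi_\tau$. Otherwise either $\delta\ell=1$ or $k=q$. In every case, $E/c\le2\delta\ell+1_{\{k=q\}}$.

*Part (iii).* We must show that $E/c\ge-\delta\ell$. The function $(y,a)\mapsto af(y/a)$ is jointly convex, and its derivative in $a$ is $1/(\pi(1+y^2/a^2))$. Its tangent plane at $(y,a(q))$, together with $a(q)-a(q-k)\le\dot a(0)k$, gives
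$$\frac Ec\ge1-\frac{\dot a(0)\,\ell}{\pi(1+y^2/a(1)^2)}.$$
Hence there is a constant $Y$ such that the claim holds whenever $|y|\ge Y$.

Now let $|y|<Y$. Let $C_2=\sup\Phi_\tau$, let $\mu>0$ be the minimum of $\Phi_{yy}$ on $[-Y,Y+1]\times[0,1]$, and put $\ell_0=2C_2/\mu$. Take $r$ so small that $r\ell_0\le1$ and $C_1r(\ell_0+\ell_0^2)\le\delta$.

If $\ell\le\ell_0$, the claim follows from (B.3).

Suppose $\ell>\ell_0$. The first fraction in (B.2) is convex in $\ell$, vanishes at $0$, and is at least $\mu\ell_0^2/2=C_2\ell_0$ at $\ell_0$. It is therefore at least $C_2\ell$. The second fraction is at most $C_2\ell$. Hence $E/c\ge1$. ∎

## Appendix C. Proof of Theorem 1.

Consider a state with $1\le n<h$ and $q>0$, and put $\kappa=q/n$. Given a price $p$ and a scaled reference volume $x\le s$, the current shortfall plus the next potential is
$$J_0=px+V_{h-1,n}(q,s-x)$$
if the trader waits, and
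$$J(k)=p(x-k)+V_{h-1,n-1}(q-k,s-x)$$
if he sells $k\in(0,q]$.

Suppose $x\le\kappa$. Put $\lambda=x/\kappa$, $\rho'=(s-x)/((h-1)\kappa)$ and $B'=B(h-1,\rho')$. Let $I$ be an independent Bernoulli variable with mean $\lambda$. Lemma 2(ii) gives
$$J(\kappa)-J_0=\kappa\,[\mathbb P(B'\ge n)-p].\tag{C.1}$$
The price cancels in the following average, and the same lemma gives
$$(1-\lambda)J_0+\lambda J(\kappa)=\begin{cases}\kappa\,\mathbb E(B'+I-n)^+&\text{if }\rho'\le1,\\ s-q&\text{if }\rho'>1.\end{cases}\tag{C.2}$$
In the first case, $B'+I$ is a sum of $h$ independent Bernoulli variables with total mean $s/\kappa$. Lemma 1 in that case, and Lemma 2(i) in the other, yield
$$(1-\lambda)J_0+\lambda J(\kappa)\le V_{h,n}(q,s).\tag{C.3}$$

*Upper bound.* When $n=1$, any sale made by Policy LO clears the inventory. So the policy sells everything in at most $N$ transactions. We show that in every period the current shortfall plus the next potential is at most $V_{h,n}(q,s)$. The cases are taken in order.

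- If $q=0$, the sum is $px+s-x\le s$.
- If $h=1$, then $x=s$ and the sum is $p(s-q)\le(s-q)^+$.
- If rule 2 applies and $x\ge q$, the sum is $p(x-q)+s-x\le s-q$.
- If rule 2 applies, $x<q$ and $n\ge h$, there is no current shortfall and the potential remains $(s-q)^+$.
- If rule 2 applies, $\kappa<x<q$ and $n<h$, then $n\ge2$. By Lemma 2(iii), followed by (C.3) with $x=\kappa$, the sum is
$$V_{h-1,n-1}(q-x,s-x)\le V_{h-1,n-1}(q-\kappa,s-\kappa)\le V_{h,n}(q,s).$$
- If rule 3 applies, then by (C.1) the test (7) selects the smaller of $J_0$ and $J(\kappa)$. The claim follows from (C.3).

At the end $s=0$, so the potential is zero. Summing over the periods bounds the total shortfall by $V_{T,N}(1,\beta)$.

*Lower bound.* Suppose the scaled reference sells $s/h$ in each remaining period, and the trader sells at most $q$ in at most $n$ transactions. We prove by induction on $h$ that the adversary can force a further shortfall of at least $V_{h,n}(q,s)$.

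If $n=0$ or $q=0$, the constant price $1$ forces $s$. In any state, one of the constant prices $0$ and $1$ forces $(s-q)^+$. This covers $h=1$ and leaves only the middle case of (2).

In that case, let $\rho=ns/(hq)\le1$. Then $x=s/h=\rho\kappa$, so $\lambda=\rho'=\rho$. The adversary quotes
$$p=\mathbb P(B(h-1,\rho)\ge n).$$
By (C.1), $J_0=J(\kappa)$. Since $B'+I$ is now binomial, (C.2) shows that this common value is $V_{h,n}(q,s)$.

It remains to check that no other lot does better. If $n=1$, then $J(k)=p(x-k)+s-x$ is smallest at $k=q=\kappa$. If $n\ge2$, then $J$ is convex by Lemma 2(iii), and (3) gives
$$J'(\kappa)=-p+\mathbb P(B(h-1,\rho)\ge n)=0.$$
Thus $J(k)\ge J(\kappa)$ for all $k\in(0,q]$, which completes the induction. Since the trader is deterministic, this adversary generates a single price path on which the bound holds.

*Closed form.* For $N=T$, both sides of (8) vanish. For $N<T$, put $\rho=N/T$. The function $V_{T,N}$ is homogeneous of degree one, so Euler's identity and (3) give
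$$V_{T,N}(1,1)=\mathbb P(B(T-1,\rho)\ge N)-\mathbb P(B(T,\rho)\ge N+1)=(1-\rho)\,\mathbb P(B(T-1,\rho)=N).$$
This is (8). ∎

## Appendix D. Proof of Theorem 2.

Let $U_n(s)=\mathbb E(\Pi(Ns)-n)^+/N$. Suppose $n$ lots of size $1/N$ remain, the price is $p$, and the scaled reference volume is $x$. The trader sells the number $j\in\{0,\dots,n\}$ of lots that minimizes
$$p(x-j/N)+U_{n-j}(s-x).$$

Let $P$ and $P'$ be independent Poisson variables with means $Nx$ and $N(s-x)$. The minimum is at most the expectation obtained from $j=\min\{P,n\}$, which is
$$\frac1N\,\mathbb E\Big[p\,(P-n)^++\big(P'-(n-P)^+\big)^+\Big]\le\frac1N\,\mathbb E(P+P'-n)^+=U_n(s).$$
Summing over the periods bounds the shortfall by $U_N(\beta)$. Selling the remainder in the last period can only reduce it.

For $T>\max\{N,N\beta\}$ and $B=B(T,N\beta/T)$, Theorem 1 gives
$$L^{LO}(T,N,\beta)=\beta-1+\frac1N\,\mathbb E(N-B)^+.$$
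This tends to $U_N(\beta)$ by the Poisson limit theorem. Finally, $\mathbb E(\Pi(N)-N)^+=N\,\mathbb P(\Pi(N)=N)$, and Stirling's inequality gives the last assertion. ∎

## Appendix E. Proof of Corollary 1.

By (1) and Theorem 1, the fraction $\beta$ can be guaranteed for every reference if and only if
$$(M-m)V_{T,N}(1,\beta)\le m(1-\beta).$$
The left side is continuous, nondecreasing and zero at $\beta=0$. The right side is strictly decreasing and zero at $\beta=1$. This proves the first claim.

Put $\phi=M/m$ and $\eta=\sqrt{2\ln\phi/N}$. We may assume $\eta<1$. Let $\beta=1-\eta$ and $\lambda=-\ln\beta\ge\eta$. By Theorems 1 and 2 and the inequality $u^+\le e^{\lambda u}/(e\lambda)$,
$$V_{T,N}(1,\beta)\le\frac{\mathbb E\,e^{\lambda(\Pi(N\beta)-N)}}{eN\lambda}=\frac{e^{N(\eta+\ln(1-\eta))}}{eN\lambda}\le\frac{e^{-N\eta^2/2}}{eN\eta}=\frac{\eta}{2e\,\phi\ln\phi}.$$
Since $\phi\ln\phi\ge\phi-1$, the last expression is at most $\eta/(\phi-1)$. Hence $\beta\le\beta^*$. ∎

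## Appendix F. Proof of Theorem 3.

*Upper bounds.* The inequality $L^{FC}\le L^{PO}$ follows from the definitions. Taking $N=T$ in (9) gives $L^{PO}\le cT$.

The function $cu+(2\pi u)^{-1/2}$ attains its minimum $(27c/(8\pi))^{1/3}$ at $u^*=(8\pi c^2)^{-1/3}$. Theorems 1 and 2 give $\varepsilon(T,N)\le(2\pi N)^{-1/2}$, and $\varepsilon(T,T)=0$. Taking $N=\min\{T,\lceil u^*\rceil\}$ in (9) gives the other bound.

*Lower bounds.* We first show that, against $\mathcal U$, every partial policy can be forced to incur shortfall plus fees of at least
$$\min\{cT,\ 1/(4\sqrt T)\}.\tag{F.1}$$

Let $A=T^{-1/2}$ and $z_t=\sum_{i\le t}(k_i-1/T)$, so that $z_t=s-q$ after period $t$. Define $H(z)=(z+A)^2/(4A)$ for $|z|\le A$ and $H(z)=z^+$ otherwise. Then $H$ is convex and continuously differentiable, with $0\le H'\le1$.

Until $|z|$ first reaches or exceeds $A$, the adversary quotes $p_t=H'(z_{t-1})$. The shortfall in such a period is $H(z_{t-1})-H(z_t)+b_t$, where
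$$b_t=H(z_t)-H(z_{t-1})-H'(z_{t-1})(z_t-z_{t-1})\ge0.$$

Suppose $|z_t|\ge A$ for the first time in period $t$. From then on the adversary quotes $1$ if $z_t>0$, and $0$ otherwise. This adds a shortfall of at least $z_t^+=H(z_t)$. The total is at least $H(0)=1/(4\sqrt T)$.

Suppose instead that $|z_t|<A$ throughout. Since $z_T\le0$, we have $H(z_T)\le H(0)$, so the shortfall is at least $\sum_tb_t$. Each period without a sale has $b_t=1/(4AT^2)=T^{-3/2}/4$, and each period with a sale costs $c$. This proves (F.1), and hence $L^{FC}=cT$ when $c\le T^{-3/2}/4$.

For any $c\le1/4$, let $T'=\min\{T,\lfloor(4c)^{-2/3}\rfloor\}$. Let the reference sell uniformly over the first $T'$ periods, and set all later prices to zero. Applying (F.1) to these periods gives
$$L^{FC}\ge cT'\ge\min\{cT,\ c\,(4c)^{-2/3}/2\}\ge\min\{cT,\ c^{1/3}/6\}.$$
For $c>1/4$, a constant price path gives $L^{FC}\ge c\ge c^{1/3}/6$. ∎

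## Appendix G. Proof of Theorem 4.

Fix $\delta$ and let $c\le c_\delta$. Let $Z$ be the accumulated shortfall, plus the accumulated fees, plus $W(q,s)$. Initially
$$Z=W(1,1)=\frac{r\,a(1)}\pi=r\Big(\frac9{\pi^2}\Big)^{1/3}(1+\delta)^{2/3}.$$

*Upper bound.* Charge Policy FC one fee per lot, which can only overstate its fees.

While $q>0$ and $s$ is decreasing, we have $\partial_sW=\theta>p_t$. Thus $W$ falls at least as fast as the reference earns revenue, and $Z$ does not increase.

A lot $k$ is sold only when $p_t\ge\theta$. By Lemma 3(ii), it raises $Z$ by at most $2\delta rk+c\,1_{\{k=q\}}$. The lots sum to at most one.

If the inventory runs out in this way, the reference can earn at most $s\le W(0,s)$ afterwards. Otherwise the term $c\,1_{\{k=q\}}$ never arises, $W\ge0$ at the end, and selling the remainder adds at most $c$. In both cases the shortfall plus fees is at most $W(1,1)+2\delta r+c$, which is (10).

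*Lower bound.* Consider $\mathcal U$ and any partial policy. In a state with $q>0$, put $s'=s-1/T$. The adversary quotes $p=\theta(q,s')$. Once $q=0$, the adversary quotes $1$.

In each period with $q>0$, account for the reference's sale first. With $C_3=\sup\Phi_{yy}$, we have $\partial_s^2W\le C_3/r$. This sale therefore changes $Z$ by
$$\frac pT+W(q,s')-W(q,s)\ge-\frac{C_3}{2rT^2}.$$
If the trader then sells $k>0$, $Z$ changes by $E(q,s',k)\ge-\delta rk$, by Lemma 3(iii).

Stop the accounting at the end of the first period after which $q=0$ or $s=0$. The remaining shortfall is then $s$, which is at least $W(q,s)-r\,a(\delta)/\pi$ by Lemma 3(i). So the total shortfall plus fees is at least
$$r\Big[\frac{a(1)-a(\delta)}\pi-\delta-\frac{C_3}{2Tr^2}\Big].\tag{G.1}$$

Divide (10) and (G.1) by $r$. Let $c\to0$ with $Tr^2\to\infty$, and then let $\delta\to0$. Both bounds tend to $(9/\pi^2)^{1/3}$.

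*Prepaid opportunities.* Let $N$ attain the minimum in (9). Theorem 3 gives $cN+\varepsilon(T,N)=O(c^{1/3})$, so $N/T\to0$ and $\varepsilon(T,N)\to0$. For each fixed $N$, $\varepsilon(T,N)$ has a positive limit as $T\to\infty$. Hence $N\to\infty$. Stirling's formula applied to (8) now gives
$$\varepsilon(T,N)=(1+o(1))(2\pi N)^{-1/2}.$$
The minimization in Appendix F then yields $L^{PO}\ge(1-o(1))(27c/(8\pi))^{1/3}$, which matches the upper bound in Theorem 3. Dividing by $(9c/\pi^2)^{1/3}$ gives the stated ratio. ∎

## Appendix H. Proof of Theorem 5.

For part (i), take a reference whose CD on $\Omega$ is arbitrarily close to $D^0(\Omega)$. On every path, the trader's regret before fees is the reference's regret plus the shortfall. Theorem 1 and the definition of $L^{FC}$ give the two bounds.

For part (ii), the policy $\mathcal U$ shows that $D^0(\Omega^*)\le1/6$. Divide the horizon into three phases of $d=T/3$ periods each. To treat all three problems together, allow $c=0$.

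Let $\Lambda\ge0$ be an amount of shortfall plus fees that the adversary can force in the $d$-period game with the uniform reference and fee $12c$, against every partial policy. In problem LO, we require this only against partial policies with at most $N$ transactions. We show that every admissible policy $\mathcal A$ has a path in $\Omega^*$ with
$$\max_tp_t-R(\mathcal A,\mathbf p)+c\,\nu(\mathcal A,\mathbf p)\ \ge\ \frac16+\frac\Lambda{18}.\tag{H.1}$$

The adversary quotes $1/2$ throughout the first phase. Let $1/3+y$ be the volume sold in this phase.

*Case 1: $y\ge\Lambda/9$.* The adversary quotes $1$ in all remaining periods. The average price is $5/6$, so the path lies in $\Omega^*$. The regret before fees is $(1/3+y)/2\ge1/6+\Lambda/18$.

*Case 2: $y<\Lambda/9$.* In the second phase the adversary quotes $(1+u_i)/4$ for $i=1,\dots,d$, with $u_i\in[0,1]$ to be chosen below. Let $\bar u$ be the average of the $u_i$. Let $k_i$ be the trader's volumes in this phase, let $K=\sum_ik_i$, and put $v=y+K-1/3$. The trader then has $1/3-v$ left to sell.

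In the third phase the adversary quotes the constant price
$$P=\begin{cases}(5+\bar u)/8&\text{if }v>0,\\ (1-\bar u)/4&\text{if }v\le0.\end{cases}$$
The highest price is $P$ in the first case and $1/2$ in the second. In both cases it exceeds the average price by exactly $1/6$. So the path lies in $\Omega^*$, and the regret before fees is $1/6+S$, where
$$S=\sum_{t=1}^T\Big(p_t-\frac14\Big)\Big(\frac1T-k_t\Big)=-\frac y4+\frac1{12}\sum_{i=1}^du_i\Big(\frac1d-3k_i\Big)+\Big(P-\frac14\Big)v.$$
The choice of $P$ gives $(P-1/4)v\ge v^+/4$. Also, $v^+-y\ge(K-1/3)^+-y^+$. Therefore
$$S\ge-\frac{y^+}4+\frac1{12}\Big[\sum_iu_i\Big(\frac1d-3k_i\Big)+(3K-1)^+\Big].\tag{H.2}$$

Define $\tilde k_i=\min\{3k_i,\ 1-\sum_{j<i}\tilde k_j\}$. These volumes form a partial policy for the prices $u_1,\dots,u_d$, with no more transactions than $\mathcal A$. They satisfy $\tilde k_i\le3k_i$ and $\sum_i(3k_i-\tilde k_i)=(3K-1)^+$. Since $u_i\le1$, the bracket in (H.2) is at least $\sum_iu_i(1/d-\tilde k_i)$.

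By the definition of $\Lambda$, the adversary can therefore choose the $u_i$ so that
$$S+c\,\nu(\mathcal A,\mathbf p)\ge\frac\Lambda{12}-\frac{y^+}4\ge\frac\Lambda{18}.$$
This proves (H.1).

Taking $c=0$ and $\Lambda=0$ gives $D^0(\Omega^*)=1/6$. For problem LO, take $c=0$ and $\Lambda=\varepsilon(d,N)$, as Theorem 1 allows. For problem FC, Theorem 4 allows $\Lambda=(1-o(1))(108c/\pi^2)^{1/3}$. Subtracting the offline fee $c=o(c^{1/3})$ from (H.1) completes the proof. ∎
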